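# The Sample Complexity of Differentially Private Testing of Many Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $M$ known distributions and independent observations from one of them, how many observations does an $\varepsilon$-differentially private test need to identify the source? The answer is known for two hypotheses, but the resulting bounds for $M$ hypotheses are a factor $\log M$ apart. We close this gap for $\varepsilon\le1$: the sample complexity of every family, at every error level, equals an explicit pairwise formula up to universal constants. For large $\varepsilon$ no pairwise formula can work, and the relevant quantities are the radii of subfamilies in an $\alpha$-divergence whose order depends on $\varepsilon$. One single-observation formula covers all $\varepsilon\in(0,\infty]$ within a factor of order $\min\{1+\varepsilon,\log\log M\}$, and this factor is attained for every $\varepsilon$ and $M$. As an application, local Hellinger entropy determines the sample complexity of private density estimation in every model.

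## 1 Introduction

Choosing among finitely many candidate distributions is a basic step in model selection and density estimation, and it is the source of most minimax lower bounds. When the observations describe individuals, the choice is often required to be differentially private. One would like to read off from the candidates how many observations this takes.

For two candidates this is understood. The Hellinger distance gives the answer without privacy, and Canonne et al. (2019) found its private counterpart. For $M$ candidates, the hardest pair gives a lower bound, and a union bound gives an upper bound that is $\log M$ times larger. The gap matters because $\log M$ plays the role of the dimension when the candidates form a net of a model. It is present even without privacy: Pensia, Jog and Loh (2024) propose the $M$-ary problem for further study, and Cheng et al. (2024) record $\log M$ as the best known gap.

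This paper treats the problem under pure differential privacy at every level $\varepsilon$. In the usual range $\varepsilon\le1$ we remove the gap entirely. For larger $\varepsilon$ we reduce it to at most $\log\log M$, by building a private test from non-private procedures that return short lists with very high confidence.

**Contributions.**

- **Constant-factor formula.** For $\varepsilon\le1$ we determine the sample complexity of every family at every error level. The formula and the test use only the $M^2$ pairwise comparisons.
- **All privacy levels.** We give a formula, in terms of radii of subfamilies, that is accurate within a factor of order $\min\{1+\varepsilon,\log\log M\}$. For $\varepsilon\ge1$ these radii are, up to constants, $\alpha$-divergence radii of order $1-1/(2\varepsilon)$.
- **Sharpness.** This factor cannot be improved for our formula. Every formula based on pairwise divergences loses a factor of order $\min\{\varepsilon,\log M\}$.
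- **Density estimation.** Under privacy, the Le Cam–Birgé entropy bound is tight for every model, with no condition on likelihood ratios.

**Organization of the paper.** Section 2 defines the problem and reviews earlier work. Section 3 states the main results, and Section 4 evaluates them on examples. Section 5 presents the lower bound and the tests. Section 6 treats density estimation, and Section 7 lists what remains open. All proofs are in the supplementary material.

## 2 Background

Let $P_1,\dots,P_M$, $M\ge2$, be distinct distributions on a measurable space $\mathcal X$. Lower-case letters denote densities with respect to a dominating measure. Logarithms are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

**Definition 1 (Private sample complexity).** A test maps $x\in\mathcal X^n$ to a distribution $A(\cdot\mid x)$ on $[M]$. It is *$\varepsilon$-private* if $A(i\mid x)\le e^\varepsilon A(i\mid x')$ for all $i$ whenever $x$ and $x'$ differ in one coordinate. For $\varepsilon=\infty$ there is no constraint. We write $n^*_\varepsilon(\beta)$ for the least $n$ at which some $\varepsilon$-private test has
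$$\mathbb E_{P_i^n}A(i\mid X)\ge1-\beta\quad\text{for all }i,$$
and put $n^*_\varepsilon=n^*_\varepsilon(1/4)$.

We use the exponential mechanism of McSherry and Talwar (2007). If each score $w_i(x)$ changes by at most $\varepsilon/2$ when one observation changes, then $A(i\mid x)\propto e^{-w_i(x)}$ is $\varepsilon$-private.

For $M=2$ and bounded $\varepsilon$, Canonne et al. (2019) determined $n^*_\varepsilon$ up to constants, using a clamped likelihood ratio test. Without privacy, Pensia, Jog and Loh (2024) and Kazemi, Pensia and Jog (2025) treated two hypotheses with unequal errors. For general $M$, Bun et al. (2019) showed that $O(\gamma^{-2}\log M+(\gamma\varepsilon)^{-1}\log M)$ observations suffice when the candidates are $\gamma$-separated in total variation. This is a worst-case bound over families. On the other side, Acharya, Sun and Zhang (2021) proved a private version of Fano's inequality. To our knowledge, no lower bound of this kind was known to be tight for every family.

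## 3 Characterization

We measure information by restricting the Donsker–Varadhan formula to functions of small oscillation.

**Definition 2 (Private radius).** Put
$$D_\varepsilon(P\|Q)=\sup\bigl\{\mathbb E_Pg-\log\mathbb E_Qe^g:\ g\text{ bounded},\ \sup g-\inf g\le\varepsilon\bigr\}.$$
For $S\subseteq[M]$, define
$$R_\varepsilon(S)=\inf_Q\max_{i\in S}D_\varepsilon(P_i\|Q),\qquad N_\varepsilon=\max_{|S|\ge2}\frac{\log|S|}{R_\varepsilon(S)},$$
where $Q$ ranges over all distributions on $\mathcal X$.

Thus $D_\infty$ is the Kullback–Leibler (KL) divergence. Restricted divergences of this type were studied by Dupuis and Mao (2022), and an equivalent quantity appears in work on private bandits (Azize et al., 2025).

**Theorem 1 (All privacy levels).** For every family and every $\varepsilon\in(0,\infty]$,
$$\tfrac16N_\varepsilon\le n^*_\varepsilon\le C\,N_\varepsilon\min\{1+\varepsilon,\ \log\log(8M)\}.$$

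For $\varepsilon\le1$ there is a simpler formula, which also captures the error level. Let
$$\Delta_\varepsilon(P,Q)=\int|p-q|\,\min\Bigl\{\varepsilon,\frac{|p-q|}{p+q}\Bigr\}.$$
For each $i$, sort the numbers $\Delta_\varepsilon(P_i,P_j)$, $j\in[M]$, as $0=\Delta_{i,1}<\Delta_{i,2}\le\dots\le\Delta_{i,M}$.

**Theorem 2 (Constant-factor formula).** Let $0<\varepsilon\le1$ and $0<\beta\le1/4$, and put
$$K_\varepsilon(\beta)=\max_{i\in[M]}\ \max_{2\le r\le M}\frac{\log(r/\beta)}{\Delta_{i,r}}.$$
Then $K_\varepsilon(\beta)/36\le n^*_\varepsilon(\beta)\le77K_\varepsilon(\beta)$.

The case $M=2$ says that $1/\Delta_\varepsilon$ is the order of the binary sample complexity. So, for $\varepsilon\le1$, the binary sample complexities determine the $M$-ary one.

**Theorem 3 (Sharpness).** For every $\varepsilon\in(0,\infty]$ and $M\ge2$, some family of size $M$ satisfies
$$n^*_\varepsilon\ge c\,N_\varepsilon\min\{1+\varepsilon,\ \log\log(8M)\}.$$

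To describe $D_\varepsilon$ for large $\varepsilon$, write the $\alpha$-divergence of order $1-\rho$ as
$$J_\rho(P\|Q)=\frac1\rho\Bigl(1-\int p^{1-\rho}q^\rho\Bigr).$$

**Proposition 1 (Comparison of divergences).**

1. If $\varepsilon\le1$, then $D_\varepsilon\le3\Delta_\varepsilon$.
2. If $1\le\tau<\infty$ and $0<\rho\le1/(2\tau)$, then $J_\rho\ge D_\tau/4$. If moreover $\rho=1/(2\tau)$, then $J_\rho\le20D_\tau$.

**Remark 1 (Closed form).** Let $1\le\varepsilon<\infty$ and $\alpha=1-1/(2\varepsilon)$. A weighted sum of the divergences $J_{1-\alpha}(P_i\|Q)$ is minimized by the power mean $q\propto(\sum_iv_ip_i^\alpha)^{1/\alpha}$ (Sibson, 1969). The radius is the largest such minimum over probability vectors $v$ (Nakiboğlu, 2019). Hence
$$R_\varepsilon(S)\asymp\varepsilon\Bigl[1-\min_v\Bigl(\int\Bigl(\sum_{i\in S}v_ip_i^\alpha\Bigr)^{1/\alpha}\Bigr)^{\alpha}\Bigr].$$
The proofs do not use this expression.

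## 4 Examples

The calculations for this section are in Section C.

**Example 1 (Gaussian means).** Let $P_i=\mathcal N(\mu_i,I)$ in any dimension. Let $d_{i,r}$ be the $r$-th smallest of the distances $\|\mu_i-\mu_j\|$, $j\in[M]$. For $\varepsilon\le1$,
$$n^*_\varepsilon(\beta)\asymp\max_{i,\ r\ge2}\ \log\frac r\beta\,\Bigl(\frac1{d_{i,r}^2}+\frac1{\varepsilon d_{i,r}}+\frac1\varepsilon\Bigr).$$

**Example 2 (Two families with the same pairs).** Let $E_i$ be uniform on $\{0,i\}$, and let $U_i$ be uniform on $\{x\in\{0,1\}^M:x_i=1\}$. Every $f$-divergence takes the same value on $(E_i,E_j)$ as on $(U_i,U_j)$. Yet for $\varepsilon\ge1$,
$$n^*_\varepsilon(E_1,\dots,E_M)\asymp1+\frac{\log M}\varepsilon,\qquad n^*_\varepsilon(U_1,\dots,U_M)\asymp\log M.$$
So any formula based on pairwise divergences loses a factor of order $\min\{\varepsilon,\log M\}$. The first family also attains the lower bound of Theorem 1 up to a constant.

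## 5 Theory

### 5.1 A Private Fano Inequality

All our general lower bounds come from one inequality.

**Lemma 1.** Let $\varphi:\mathcal X^n\to[0,1]$ be the probability with which an $\varepsilon$-private test returns a given index. Suppose that $\mathbb E_{P^n}\varphi\ge3/4$ and $\mathbb E_{Q^n}\varphi\le1/m$ for a real number $m\ge2$. Then $nD_\varepsilon(P\|Q)\ge\frac16\log m$.

### 5.2 A Pairwise Test for Small $\varepsilon$

Let $u_{ij}=(p_i-p_j)/(p_i+p_j)$, with $0/0=0$, and let $c_{ij}$ be $u_{ij}$ clipped to $[-\varepsilon,\varepsilon]$. Define
$$T_{ij}=\sum_{t=1}^n\Bigl(c_{ij}(X_t)-\tfrac12\mathbb E_{P_i}c_{ij}-\tfrac12\mathbb E_{P_j}c_{ij}\Bigr),\qquad A(j\mid X)\propto\exp\Bigl(-\tfrac14\max_{l\in[M]}T_{lj}\Bigr).\tag{1}$$
The statistic $u_{ij}$ is that of Suresh (2021), and the clipping follows Canonne et al. (2019). Scoring a candidate by its worst pairwise comparison is standard in private selection (Bun et al., 2019).

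**Lemma 2.** For $\varepsilon\le1$, the test (1) is $\varepsilon$-private. Its error under $P_i$ is at most $2\sum_{r=2}^M\exp(-n\Delta_{i,r}/38)$.

### 5.3 Contraction of the Posterior

For large $\varepsilon$ we begin with non-private procedures. A *list rule* is a possibly randomized map from samples to subsets of $[M]$. Its *miss probability* is the maximum over $i$ of the probability, under $P_i$, that the list omits $i$.

**Lemma 3 (One index).** For any $\varepsilon\in(0,\infty]$ and $n\ge6N_\varepsilon\log(100\log M)$, there is a rule that returns one index and has miss probability at most $1/35$.

**Lemma 4 (Lists with high confidence).** Let $1\le\tau<\infty$, $L\ge2$ and $n\ge32N_\tau\log(1+\log M)$. There is a rule that returns at most $e^{30\tau L}$ indices and has miss probability at most $3\cdot8^{-L}$.

The sample size in Lemma 4 does not depend on $L$, so one sample supports all confidence levels. Both proofs track a measure of posterior uncertainty, in the manner of DeGroot (1962). They compare posterior weights with ranks, as is done in one-to-one coding and guessing (Alon and Orlitsky, 1994; Arıkan, 1996).

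### 5.4 From Lists to a Private Test

**Lemma 5.** Let $180\le\varepsilon<\infty$, let $\bar k=\lceil(\log M)/\varepsilon\rceil$, and let $m\ge\bar k$. Suppose there are list rules $\mathcal L_1,\dots,\mathcal L_{\bar k}$ on $m$ observations such that

- $\mathcal L_1$ returns one index and has miss probability at most $1/35$;
- for $k\ge2$, $\mathcal L_k$ returns at most $e^{\varepsilon k/2}$ indices and has miss probability at most $3\cdot512^{-k}$.

Then $n^*_\varepsilon\le4m$.

At level $k$, the test cuts the sample into $4k$ blocks and applies $\mathcal L_k$ to every set of $2k$ blocks. A candidate's score is the number of blocks that must be deleted before all the remaining lists contain it.

This is related to reductions from privacy to robustness (Hopkins et al., 2023; Asi, Ullman and Zakynthinou, 2023). Deletion scores also appear in Fang, Dong and Yi (2022) and Steinke and Steinke (2025). Here the levels are combined so that the growing lists compensate for the growing number of deletions, and the sample size increases only fourfold.

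## 6 Application

Let $\mathcal P$ be any set of distributions on $\mathcal X$, and let $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. We fix $\varepsilon=1$. Write $n_{\rm est}(\gamma)$ for the least $n$ at which some $1$-differentially private estimator has $h(\hat P,P)<\gamma$ with probability at least $3/4$ under every $P\in\mathcal P$. Define
$$\mathcal E(\gamma)=\sup_S\frac{\log|S|}{\operatorname{diam}_h(S)^2}.$$
The supremum is over finite $S\subseteq\mathcal P$ with $|S|\ge2$ whose members are at distance at least $\gamma$ from each other, and it is zero if there is no such set.

**Theorem 4 (Private density estimation).** For every model $\mathcal P$ and every $\gamma>0$,
$$\tfrac1{36}\,\mathcal E(2\gamma)\le n_{\rm est}(\gamma)\le\bigl\lceil8400\,\mathcal E(\gamma/13)\bigr\rceil.$$

The quantity $\mathcal E$ is a form of the local entropy bound of Le Cam (1973) and Birgé (1983). Without privacy, that bound is tight under conditions that make KL divergence comparable to $h^2$ (Yang and Barron, 1999), but not in general. For example, $M$ point masses can be learned from one observation. Theorem 4 needs no such condition. Bun et al. (2019) related private learning to covering numbers in total variation, with upper and lower bounds that differ by powers of the accuracy.

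## 7 Conclusion

For bounded $\varepsilon$, the sample complexity of private $M$-ary testing is determined up to constants by the pairwise distances. As $\varepsilon$ grows, these give way to radii in an $\alpha$-divergence whose order tends to one.

For large $\varepsilon$ our characterization is not within a constant factor. Theorem 3 shows that the remaining factor is necessary for $N_\varepsilon$, but it does not exclude a more elaborate formula. We have also not treated approximate differential privacy, or the exact dependence on $\beta$ for large $\varepsilon$.

---

# SUPPLEMENTARY MATERIAL

## A Auxiliary Results

**Lemma 6.**

1. $N_\varepsilon\ge\max\{1,(\log M)/\varepsilon\}$.
2. If $0<\tau\le\varepsilon<\infty$, then $N_\tau\le(\varepsilon/\tau)N_\varepsilon$.
3. For every $Q$ there is a permutation $(r_1,\dots,r_M)$ of $[M]$ such that $D_\varepsilon(P_i\|Q)\ge(\log r_i)/N_\varepsilon$ for all $i$.

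**Lemma 7.** Fix a bound on the list size. Suppose that for every prior on $[M]$ some rule omits the true index with average probability at most $\delta$. Then for every $\delta'>\delta$, some finite mixture of such rules has miss probability less than $\delta'$.

We also use Bernstein's inequality. If $Y_1,\dots,Y_n$ are independent and centered, with $|Y_t|\le2$ and variances at most $v$, then
$$\Pr\Bigl(\sum_tY_t\le-ny\Bigr)\le\exp\Bigl(-\frac{ny^2}{2v+4y/3}\Bigr).\tag{2}$$

## B Proofs

### B.1 Proofs for Section A

**Proof for Lemma 6.** (1) The definition gives $D_\varepsilon\le\varepsilon$. Taking $Q$ to be the average of the members of $S$ gives $R_\varepsilon(S)\le R_\infty(S)\le\log|S|$.

(2) Put $a=\varepsilon/\tau\ge1$. Jensen's inequality gives $\log\mathbb E_Qe^g\ge a\log\mathbb E_Qe^{g/a}$. Hence $D_\varepsilon\le aD_\tau$.

(3) Rank the indices by increasing $D_\varepsilon(P_i\|Q)$, and let $r_i$ be the rank of $i$. The first $r_i$ indices form a set of radius at most $D_\varepsilon(P_i\|Q)$. Apply the definition of $N_\varepsilon$ if $r_i\ge2$, and use $D_\varepsilon\ge0$ if $r_i=1$. ∎

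**Proof for Lemma 7.** Otherwise the convex hull of the rules' error vectors in $\mathbb R^M$ is disjoint from $(-\infty,\delta')^M$. A separating hyperplane has a nonnegative normal vector. After normalization, this is a prior under which every rule has average error at least $\delta'$, a contradiction. ∎

### B.2 Proof of the Divergence Comparison

**Proof for Proposition 1.** For $a,b\ge0$, let $F_\tau(a,b)=\max_{|g|\le\tau}\{ag-b(e^g-1)\}$. Then
$$\int F_{\tau/2}(p,q)\le D_\tau(P\|Q)\le\int F_\tau(p,q).\tag{3}$$
For the first inequality, take the pointwise maximizer and use $\log y\le y-1$. For the second, shift a competitor $g$ so that $\mathbb E_Qe^g=1$. This forces $\inf g\le0\le\sup g$, and hence $|g|\le\tau$.

(1) On $[-1,1]$ we have $e^g\ge1+g+g^2/3$. Therefore
$$F_\varepsilon(a,b)\le\min\Bigl\{\varepsilon|a-b|,\ \frac{3(a-b)^2}{4b}\Bigr\}.$$
Put $u=|a-b|/(a+b)$. If $u\le1/2$, then $b\ge(a+b)/4$, so the second term is at most $3|a-b|u$. If $u>1/2$, then $\varepsilon\le2\min\{\varepsilon,u\}$. In both cases $F_\varepsilon(a,b)\le3|a-b|\min\{\varepsilon,u\}$. Now apply (3).

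(2) We compare integrands. By continuity it suffices to take $a,b>0$. Put $t=\log(a/b)$. The quantity $J_\rho$ is the integral of
$$\frac{(1-\rho)a+\rho b-a^{1-\rho}b^\rho}{\rho}=:af(t)$$
at $(a,b)=(p,q)$. Likewise, write $F_\tau(a,b)=a\phi_\tau(t)$. Both $f$ and $\phi_\tau$ vanish at $0$. With $\bar t$ denoting $t$ clipped to $[-\tau,\tau]$,
$$f'(t)=e^{-t}\bigl(e^{(1-\rho)t}-1\bigr),\qquad\phi_\tau'(t)=e^{-t}\bigl(e^{\bar t}-1\bigr).$$
Both derivatives have the sign of $t$. Comparing the derivatives of $e^{(1-\rho)y}$ and $e^y$ on $[-\tau,\tau]$ gives
$$|e^{(1-\rho)t}-1|\ge|e^{(1-\rho)\bar t}-1|\ge(1-\rho)e^{-\rho\tau}|e^{\bar t}-1|\ge\tfrac14|e^{\bar t}-1|.$$
Thus $f\ge\phi_\tau/4$, and (3) gives $J_\rho\ge D_\tau/4$.

Now let $\rho=1/(2\tau)$. For $t\le\tau/2$,
$$|f'(t)|\le e^{-t}|e^t-1|\le3|\phi'_{\tau/2}(t)|,$$
because $3(1-e^{-1/2})>1$. For $t>\tau/2$, we have $f(t)\le1/\rho=2\tau$, while
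$$\phi_{\tau/2}(t)\ge\tau/2-1+e^{-\tau/2}\ge\tau/10.$$
So $f\le20\phi_{\tau/2}$ everywhere, and (3) gives $J_\rho\le20D_\tau$. ∎

### B.3 Proofs for Section 5

**Proof for Lemma 1.** The function $G=\log(\varphi+1/m)$ is bounded and changes by at most $\varepsilon$ when one coordinate changes. Define
$$G_t(x_1,\dots,x_t)=\log\int e^{G(x)}\,dQ(x_{t+1})\cdots dQ(x_n).$$
As a function of $x_t$, $G_t$ has oscillation at most $\varepsilon$ and satisfies $\log\int e^{G_t}dQ(x_t)=G_{t-1}$. Hence $\mathbb E_{P^n}(G_t-G_{t-1})\le D_\varepsilon(P\|Q)$. Summing over $t$ gives
$$\mathbb E_{P^n}G-G_0\le nD_\varepsilon(P\|Q).$$

By assumption $G_0\le\log(2/m)$. By concavity of the logarithm, $G\ge-\log m+\varphi\log(m+1)$. Therefore
$$nD_\varepsilon(P\|Q)\ge\tfrac34\log(m+1)-\log2\ge\tfrac16\log m.$$
The last inequality holds at $m=2$, and the difference of its two sides is increasing for $m\ge2$. ∎

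**Proof for Lemma 2.** Changing one observation changes each $T_{lj}$ by at most $2\varepsilon$. So (1) is an $\varepsilon$-private exponential mechanism.

Fix $j\ne i$ and write $\Delta=\Delta_\varepsilon(P_i,P_j)$. Under $P_i$, each summand of $T_{ij}$ has mean $\frac12\int(p_i-p_j)c_{ij}=\Delta/2$. Its variance is at most
$$\mathbb E_{P_i}c_{ij}^2\le\int(p_i+p_j)|u_{ij}||c_{ij}|=\Delta.$$
By (2), the event $T_{ij}<n\Delta/4$ has probability at most $e^{-n\Delta/38}$.

Suppose none of these events occurs. Since $T_{ji}=-T_{ij}$ and $T_{ii}=0$, the index $i$ has weight $1$ in (1). Each $j\ne i$ has weight at most $\exp(-n\Delta_\varepsilon(P_i,P_j)/16)$. Summing both sources of error over $j$ proves the claim. ∎

In the next two proofs, $\theta$ is drawn from an arbitrary prior $\pi^{(0)}$, the observations are drawn from $P_\theta$, and $\pi^{(t)}$ is the posterior after $t$ observations. When the current posterior is $\pi$, the next observation $X$ has law $Q=\sum_i\pi_iP_i$. The next posterior is $\pi_i'=\pi_ip_i(X)/q(X)$. Indices with $\pi_i=0$ are omitted from sums.

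**Proof for Lemma 3.** Let $H$ denote Shannon entropy, and put $a=\log\sum_{r\ge1}r^{-6}<0.018$. Take the ranks $r_i$ from Lemma 6(3) for $Q$. Gibbs' inequality gives $H(\pi)\le a+6\sum_i\pi_i\log r_i$. Since $D_\infty\ge D_\varepsilon$,
$$\mathbb EH(\pi')=H(\pi)-\sum_i\pi_iD_\infty(P_i\|Q)\le H(\pi)-\frac{H(\pi)-a}{6N_\varepsilon}.$$
Iterating, and using $N_\varepsilon\ge1$, we obtain
$$\mathbb EH(\pi^{(n)})\le a+e^{-n/(6N_\varepsilon)}\log M<0.028.$$
The posterior mode has conditional error $1-\max_i\pi_i\le-\log\max_i\pi_i\le H(\pi)$. Since $0.028<1/35$, Lemma 7 completes the proof. ∎

**Proof for Lemma 4.** Put $b=2\tau L$, and define
$$\psi(s)=(1+s/b)^L,\qquad s_i=\log(1/\pi_i),\qquad\Psi(\pi)=\sum_i\pi_i\psi(s_i).$$
The function $\log\psi$ is concave on $[0,\infty)$, with derivative
$$\rho(s)=\frac L{b+s}\le\frac1{2\tau}\le\frac12.$$
In particular, $\psi(s+y)\le\psi(s)e^{y/2}$ for $s,y\ge0$.

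*One observation.* Put $\rho_i=\rho(s_i)$, and take the ranks $r_i$ from Lemma 6(3) for $D_\tau$ and $Q$. The update is $s_i'=s_i+\log(q(X)/p_i(X))$. By concavity of $\log\psi$ and Proposition 1(2),
$$\begin{aligned}
\mathbb E\Psi(\pi')=\sum_i\pi_i\,\mathbb E_{P_i}\psi(s_i')
&\le\sum_i\pi_i\psi(s_i)\int p_i^{1-\rho_i}q^{\rho_i}\\
&\le\sum_i\pi_i\psi(s_i)\Bigl(1-\frac{\rho_i\log r_i}{4N_\tau}\Bigr).
\end{aligned}$$

Call $i$ *good* if $s_i\ge b$ and $\log r_i\ge s_i/4$. A good index has $\rho_i\log r_i\ge L/8$. The other indices contribute little to $\Psi(\pi)$:

- Those with $s_i<b$ contribute at most $\psi(b)=2^L$ in total.
- Those with $\log r_i<s_i/4$ have $\pi_i\psi(s_i)\le\sqrt{\pi_i}\le r_i^{-2}$, so they contribute at most $2$ in total.

With $\kappa=\min\{1,L/(32N_\tau)\}$, it follows that
$$\mathbb E\Psi(\pi')\le(1-\kappa)\Psi(\pi)+\kappa(2^L+2).\tag{4}$$

*Initial value.* For any $\pi$ we have $\psi(s_i)\le\psi(\log M)\bigl(1+(M\pi_i)^{-1/2}\bigr)$, and $\sum_i\sqrt{\pi_i/M}\le1$. Hence
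$$\Psi(\pi^{(0)})\le2\psi(\log M)\le2(1+\log M)^L.$$

*The list.* The assumption on $n$ gives $(1-\kappa)^n\le(1+\log M)^{-L}$. Iterating (4) therefore yields
$$\mathbb E\,\psi\bigl(\log(1/\pi^{(n)}_\theta)\bigr)=\mathbb E\Psi(\pi^{(n)})\le2^L+4\le2^{L+1}.$$
Return the indices whose posterior probability is at least $e^{-15b}$. There are at most $e^{30\tau L}$ of them. By Markov's inequality, $\theta$ is omitted with probability at most $2^{L+1}/\psi(15b)=2\cdot8^{-L}$. Lemma 7 completes the proof. ∎

**Proof for Lemma 5.** Draw the internal randomness of all the rules in advance, independently of the data. The test will be private for each value of this randomness.

*Construction.* Take $4m$ observations. For each $k\le\bar k$, fix $4k$ disjoint blocks of positions, each of size $\lfloor m/k\rfloor\ge m/(2k)$. Call a set of $2k$ of these blocks a *half* of level $k$. A half contains at least $m$ observations, and its list is obtained by applying $\mathcal L_k$ to the first $m$. There are $6$ halves of level $1$ and at most $16^k$ of level $k$.

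Let $z_k(i,x)$ be the least size of a set of level-$k$ blocks that meets every level-$k$ half whose list omits $i$. Define
$$z(i,x)=\max_{k\le\bar k}z_k(i,x),\qquad A(i\mid x)\propto e^{-\varepsilon z(i,x)/2}.$$

*Privacy.* Suppose $x$ and $x'$ differ in one position. At each level, only the halves containing that position's block can have different lists. Adding this block to an admissible set for $x$ gives an admissible set for $x'$, and conversely. So $|z(i,x)-z(i,x')|\le1$, and $A$ is $\varepsilon$-private.

*Counting.* If $z_k(i,x)\le2k$, then an optimal set of blocks avoids some half, and the list of that half contains $i$. Hence, for $2\le k\le\bar k$,
$$\#\{i:z(i,x)\le2k\}\le16^ke^{\varepsilon k/2}.\tag{5}$$

*Accuracy.* Let $\theta$ be the true index. The probability that some list omits $\theta$ is at most
$$\frac6{35}+3\sum_{k\ge2}32^{-k}<0.18.$$
Suppose no list omits $\theta$. Then $z(\theta,x)=0$. Every level-$1$ list equals $\{\theta\}$, so $z(i,x)\ge3$ for $i\ne\theta$. Group these indices according to whether $z(i,x)\in\{2k-1,2k\}$ for some $2\le k\le\bar k$, or $z(i,x)>2\bar k$. By (5), the conditional error is at most
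$$\sum_{k=2}^{\bar k}16^ke^{\varepsilon k/2}e^{-\varepsilon(2k-1)/2}+Me^{-\varepsilon(2\bar k+1)/2}\le\sum_{k\ge2}16^ke^{-\varepsilon(k-1)/2}+e^{-\varepsilon/2}<0.01.$$
The total error is therefore below $1/4$. ∎

### B.4 Proofs for Section 3

**Proof for Theorem 2.** Write $K=K_\varepsilon(\beta)$.

*Upper bound.* If $n\ge76K$, Lemma 2 bounds the error by $2\sum_{r\ge2}(\beta/r)^2\le\beta$. Since $\Delta_\varepsilon\le2$, we have $K\ge(\log8)/2>1$. Hence $\lceil76K\rceil\le77K$.

*Lower bound.* Let $A$ be an $\varepsilon$-private test with error at most $\beta$. Fix $i$ and $r\ge2$, and let $S$ consist of the $r$ indices nearest to $i$ in $\Delta_\varepsilon$. By Proposition 1(1),
$$D_\varepsilon(P_j\|P_i)\le3\Delta_{i,r}\qquad\text{for all }j\in S.\tag{6}$$
Some $j\in S$ has $\mathbb E_{P_i^n}A(j\mid X)\le1/r$, so Lemma 1 gives $18n\Delta_{i,r}\ge\log r$. Every $j\in S\setminus\{i\}$ has $\mathbb E_{P_i^n}A(j\mid X)\le\beta$, so also $18n\Delta_{i,r}\ge\log(1/\beta)$. Adding the two inequalities proves the claim. ∎

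**Proof for Theorem 1.** *Lower bound.* Take an $\varepsilon$-private test with error at most $1/4$, a set $S$ with $|S|\ge2$, and any $Q$. Some $i\in S$ has $\mathbb E_{Q^n}A(i\mid X)\le1/|S|$. Lemma 1 gives
$$6n\max_{i\in S}D_\varepsilon(P_i\|Q)\ge\log|S|.$$
Thus $N_\varepsilon\le6n^*_\varepsilon$. In particular, $N_\varepsilon$ is finite, because $n^*_\varepsilon$ is finite by Theorem 2.

*The factor $1+\varepsilon$.* For $\varepsilon\le1$, inequality (6) and the bound $\log(4r)\le3\log r$ give $K_\varepsilon(1/4)\le9N_\varepsilon$. Hence $n^*_\varepsilon\le693N_\varepsilon$. For $1<\varepsilon<\infty$, Lemma 6(2) gives
$$n^*_\varepsilon\le n^*_1\le693N_1\le693\,\varepsilon N_\varepsilon.$$

*The factor $\log\log(8M)$.* The previous paragraph covers $\varepsilon<180$, and Lemma 3 covers $\varepsilon=\infty$. In the remaining range, put
$$\tau=\varepsilon/180,\qquad m=\lceil5760\,N_\varepsilon\log(100\log M)\rceil.$$
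By Lemma 6, $N_\tau\le180N_\varepsilon$ and $m\ge\bar k$. Lemma 3 supplies $\mathcal L_1$. For $k\ge2$, Lemma 4 with $L=3k$ supplies $\mathcal L_k$, with list size at most $e^{90\tau k}=e^{\varepsilon k/2}$ and miss probability at most $3\cdot512^{-k}$. Lemma 5 now gives $n^*_\varepsilon\le4m$. ∎

**Proof for Theorem 3.** Let $d=\lfloor\min\{e^\varepsilon-1,\log_2M\}\rfloor$. If $d<5$, the factor in the statement is bounded by a constant, and Theorem 1 suffices. If $d\ge5$, the factor is of order $\log d$.

Put $\eta=1/(3\log M)$, so that $d\eta\le1/2$. For $\theta\in\{0,1\}^d$, let $P_\theta$ give mass $\eta$ to each pair $(j,\theta_j)$, $j\in[d]$, and the remaining mass to a blank symbol. Complete the family with $M-2^d$ point masses at new symbols. We show that $N_\varepsilon\le15\log M$ and $n^*_\varepsilon\ge\frac34\log M\log d$.

*Subfamilies containing a point mass.* If $|S|\ge2$, such a subfamily has two members with disjoint supports. Any $Q$ gives mass at most $1/2$ to one of these supports, say $B$. The function $g=(\log2)\mathbf 1_B$ shows that $R_\varepsilon(S)\ge\log(4/3)>1/4$. So $\log|S|/R_\varepsilon(S)\le4\log M$.

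*Subfamilies of the cube.* Let $S\subseteq\{0,1\}^d$ with $|S|\ge2$. Let $a_j(v)$ be the fraction of $\theta\in S$ with $\theta_j=v$. Define
$$e^{g_\theta(j,v)}=\tfrac12+\tfrac12\,\mathbf 1\{\theta_j=v\}\min\{1/a_j(v),\,d\},$$
and set $g_\theta=0$ at all other symbols. The oscillation of $g_\theta$ is at most $\log(1+d)\le\varepsilon$.

The average of $e^{g_\theta}$ over $\theta\in S$ is at most $1$ everywhere. By Jensen's inequality, the average of $\log\mathbb E_Qe^{g_\theta}$ is therefore at most $0$ for every $Q$. Using $\log\frac{1+y}2\ge\frac12\log y$, we get
$$R_\varepsilon(S)\ge\frac1{|S|}\sum_{\theta\in S}\mathbb E_{P_\theta}g_\theta\ge\frac\eta2\sum_{j,v}a_j(v)\log\min\{1/a_j(v),\,d\}.$$

Without the cap $d$, the last sum is the sum of the coordinate entropies of a uniform element of $S$, which is at least $\log|S|$. For each $j$, the cap affects at most one $v$, and it lowers that term by at most $\sup_{a>0}a\log(1/(ad))=1/(ed)$. Thus
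$$R_\varepsilon(S)\ge\frac\eta2\Bigl(\log|S|-\frac1e\Bigr)\ge\frac\eta5\log|S|.$$
Together with the previous case, this gives $N_\varepsilon\le15\log M$.

*Sample complexity.* Draw $\theta$ uniformly from the cube, and let $n\le(\log d)/(4\eta)$. The number $Z$ of unobserved coordinates has mean
$$d(1-\eta)^n\ge de^{-2\eta n}\ge\sqrt d>2.$$
The indicators that sum to $Z$ have nonpositive covariances, because $1-2\eta\le(1-\eta)^2$. Chebyshev's inequality gives $\Pr(Z=0)\le1/\mathbb EZ<1/2$. When $Z\ge1$, every test has conditional error at least $1/2$. So its average error exceeds $1/4$, and $n^*_\varepsilon>\frac34\log M\log d$. ∎

### B.5 Proofs for Section 6

**Proof for Theorem 4.** We use $h^2\le\Delta_1\le2h^2$.

*Lower bound.* Let $S$ be $2\gamma$-separated. Rounding an estimator to the nearest member of $S$ gives a $1$-private test with error at most $1/4$. Taking a member of $S$ as center, Proposition 1(1) gives $R_1(S)\le6\operatorname{diam}_h(S)^2$. Theorem 1 now gives the lower bound.

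*Upper bound.* We show that $n\ge8400\,\mathcal E(\gamma)$ suffices for accuracy $13\gamma$. We may assume $\mathcal E(\gamma)<\infty$. Since $h^2\le2$, the $\gamma$-separated subsets of $\mathcal P$ have bounded size. Let $P_1,\dots,P_M$ be a maximal one. If $M=1$, return $P_1$. Otherwise run the test (1) with $\varepsilon=1$, for which
$$T_{ij}=\sum_tu_{ij}(X_t).$$

Let $P\in\mathcal P$ be the true distribution. By maximality, $h(P,P_i)<\gamma$ for some $i$. Fix $j\ne i$, and write $u=u_{ij}$ and $\Delta=\Delta_1(P_i,P_j)\ge\gamma^2$. As in Lemma 2, $\mathbb E_{P_i}u=\Delta/2$ and $\mathbb E_{P_i}u^2\le\Delta$. We have
$$p-p_i=(\sqrt p-\sqrt{p_i})^2+2\sqrt{p_i}\,(\sqrt p-\sqrt{p_i}).$$
Since $|u|\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E_Pu\ge\frac\Delta2-\gamma^2-2\gamma\sqrt\Delta\ge\frac{3\Delta}8-9\gamma^2,\qquad\mathbb E_Pu^2\le2\Delta+2\gamma^2\le4\Delta.$$
By (2), the inequality $T_{ij}\ge n(\Delta/4-9\gamma^2)$ fails with probability at most $e^{-n\Delta/523}$.

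Suppose this inequality holds for all $j\ne i$. Then $\max_lT_{li}\le9n\gamma^2$. If $h(P_i,P_j)\ge12\gamma$, then
$$\max_lT_{lj}-\max_lT_{li}\ge n(\Delta/4-18\gamma^2)\ge n\Delta/8,$$
so $j$ is selected with probability at most $e^{-n\Delta/32}$. Consequently,
$$\Pr\bigl(h(\hat P,P)\ge13\gamma\bigr)\le2\sum_{j\ne i}\exp\bigl(-nh^2(P_i,P_j)/523\bigr).$$

Let $h_r$ be the $r$-th smallest of the distances $h(P_i,P_j)$, $j\in[M]$. The $r$ nearest points have diameter at most $2h_r$, so $h_r^2\ge(\log r)/(4\mathcal E(\gamma))$. The failure probability is therefore at most $2\sum_{r\ge2}r^{-4}<1/4$. ∎

## C Derivation of Explicit Examples

**Example 1.** Consider two means at distance $d$. Under either distribution, $|p-q|/(p+q)$ has the law of
$$V=|\tanh(dZ/2+d^2/4)|,$$
where $Z$ is standard normal. Hence $\Delta_\varepsilon=2\,\mathbb E[V\min\{\varepsilon,V\}]$.

Put $\bar d=\min\{d,1\}$. We always have $V\le\bar d(1+|Z|)$, and $V\ge c\bar d$ on the event $Z\ge1$. It follows that
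$$\Delta_\varepsilon\asymp\bar d\min\{\varepsilon,\bar d\}=\min\{d^2,\varepsilon d,\varepsilon\}.$$
Theorem 2 gives the stated formula.

**Example 2.** In both families, two distinct members agree on a common part of mass $1/2$ and are mutually singular elsewhere. So all their pairwise $f$-divergences agree.

Each $U_i$ has KL divergence $\log2$ from the uniform distribution on the cube. Hence $N_\varepsilon\ge\log_2M$, and Theorem 1 gives the lower bound. Since $\Delta_1(U_i,U_j)=1$, Theorem 2 gives $n^*_\varepsilon\le n^*_1\le77\log(4M)$.

For the family $(E_i)$, the lower bound follows from Lemma 6(1) and Theorem 1. For the upper bound, let $m_j$ be the number of observations equal to $j$, and select $j$ with probability proportional to $e^{\varepsilon m_j/2}$. This test is $\varepsilon$-private. Under $E_i$ we have $m_j=0$ for all $j\ne i$ in $[M]$, and Chebyshev's inequality gives $\Pr(m_i<n/4)\le4/n$. The error is thus at most $4/n+Me^{-\varepsilon n/8}$, which is at most $1/4$ once $n\ge\max\{32,\ 8\log(8M)/\varepsilon\}$. The case $\varepsilon=\infty$ follows because $n^*_\varepsilon$ is nonincreasing in $\varepsilon$.
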